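# Alternative theorems for a class of non-monotone polynomial equations in reflexive Banach spaces

Claude

*Autonomous unpublished manuscript*

## 0. Introduction

In [8] Frehse obtained a Fredholm alternative for continuous mappings $T$ of a real reflexive Banach space $B$ into $B^*$. In its basic form his theorem assumes

(0.1) $\langle Tu-Tv,u-v\rangle\ge0$,

(0.2) $\langle Tu,u\rangle\ge c\|u\|^p-K\|Qu\|^p-K$,

(0.3) $\langle T(u+tv),w\rangle$ is a polynomial in $t$,

for all $u,v,w\in B$. Here $c,K>0$, $p>1$, and $Q$ is a bounded projection of finite rank. Let $R(T)$ be the range of $T$ and put $N=\{v\in B:\langle Tu-T(0),v\rangle=0\text{ for all }u\}$. The conclusion is
$$R(T)=T(0)+N^\perp,\qquad \dim N<\infty. \tag{0.4}$$

Monotonicity, even in the asymptotic form admitted in [8], excludes indefinite linear operators. Thus the theorem does not contain the linear Fredholm alternative. Nor does it apply to $-\Delta u-\lambda u+a(x)u^3=f$ when $a$ vanishes on a ball and $\lambda$ is large. We replace (0.1) by
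$$\langle Tu-Tv,u-v\rangle\ge-K(1+\|u-v\|^2), \tag{0.5}$$
a condition which survives the addition of any bounded linear operator. Put
$$E=\{e\in B:\langle T(te),e\rangle\text{ is affine in }t\},\qquad Z=\{z\in E:\langle Te-T(0),z\rangle=0\text{ for all }e\in E\}.$$

Let $T$ be continuous and pseudomonotone and satisfy (0.3), (0.5), and (0.2) with $p\ge2$. We show that $E$ is a closed subspace on which $T$ is affine, so that $Z$ is the solution space of a linear problem. Our main result, Theorem 2.1, states that *the alternative (0.4) holds provided that*

(0.6) *for each $z\in Z$ there is $z^*\in B$ with*
$$\langle T(u+w)-Tu,z\rangle=\langle T(u+z^*)-Tu,w\rangle,\qquad u,w\in B.$$

*This condition is automatically fulfilled if $T$ is a gradient, if $T$ is monotone, if $T$ is affine, or if $Z=\{0\}$. In the last case $T$ is surjective.* In the gradient case the potential need be neither convex nor bounded below.

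If $T$ is monotone up to a compact linear operator, pseudomonotonicity is automatic and any $p>0$ is admissible. For gradients of this kind we obtain a necessary and sufficient condition for (0.4) (Theorem 2.2).

The new hypotheses are sharp in two respects. The constant $K$ in (0.5) may not grow like any positive power of $\|u\|+\|v\|$, even for gradients in the plane. And in $\mathbf R^n$, condition (0.6) is necessary if (0.4) is to hold for all our mappings with a given linear part and a given space $E$ (Theorem 1.2).

Frehse also treats asymptotically monotone mappings which are not polynomial. Theorem 2.3 strengthens that version as well, by deleting one of its hypotheses and weakening the semi-coercivity.

Landesman–Lazer theorems for this class of equations, and strongly continuous perturbations of polynomial operators, were studied by Frehse [7] and Voldřich [13]. The alternative of Hess [9] concerns asymptotically linear mappings. Brézis and Nirenberg [5] admit indefinite linear parts under growth restrictions on the non-linear term. A convex polynomial is the sum of a linear function and a coercive polynomial on a subspace; see Slot, Steurer and Wiedmer [12] for a quantitative form. Theorem 1.1 is a counterpart one degree higher, without convexity or a potential.

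The use of weak limits of normalized sequences is taken from [8], and our compactness conditions are of the kind used in recession analysis [2]. The elimination of $E$ is a Lyapunov–Schmidt reduction, cf. [1].

## 1. The finite dimensional case

Let $(\cdot,\cdot)$ be the Euclidean scalar product. We consider mappings $T:\mathbf R^n\to\mathbf R^n$ subject to two conditions.

(1.1) *"Polynomial behaviour".* The components of $T$ are polynomials.

(1.2) *"Hypomonotonicity".* $(Tu-Tv,u-v)\ge-K(1+|u-v|^2)$ for all $u,v$.

**Theorem 1.1.** *Assume (1.1) and (1.2), and let $(T(tz),z)$ be affine in $t$. Then there is a skew-symmetric matrix $D$ with $Dz=0$ such that*
$$T(u+tz)=Tu+t\,(Tz-T(0)+Du),\qquad u\in\mathbf R^n,\ t\in\mathbf R.$$

The proof rests on a differential inequality.

**Lemma 1.1.** *Let $\mu,\gamma\in C^1(\mathbf R)$, $\gamma>0$, and $(2\mu+\gamma')^2\le4\gamma\mu'$. Then $\mu=0$ and $\gamma$ is constant.*

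*Proof.* The function $m=\mu/\gamma$ satisfies $m'\ge m^2+(\gamma'/2\gamma)^2$. If $m(s_0)>0$, then $m>0$ and $(1/m)'\le-1$ on $[s_0,\infty)$, which is impossible. Applying this also to $-m(-s)$, we find $m=0$. Hence $\gamma'=0$. ∎

*Proof of Theorem 1.1.* Let $z\ne0$ and $S=T+(K+1)\mathrm{Id}$, so that
$$(Su-Sv,u-v)\ge|u-v|^2-K. \tag{1.3}$$
Put $\psi_w(t)=t(S(w+tz),z)$. Taking $u=w+tz$ and $v=w+y$ in (1.3) gives
$$(S(w+tz),y)\le\psi_w(t)+C(w,y)(1+|t|). \tag{1.4}$$
By hypothesis $\psi_0(t)=O(t^2)$ as $|t|\to\infty$. Since $y$ is arbitrary, $S(tz)=O(t^2)$. Now use (1.3) with $u=w+tz$, $v=2tz$, and then (1.4) with $y=2w$:
$$\psi_w(t)\le(S(w+tz),w)+O(t^2)\le\tfrac12\psi_w(t)+O(t^2).$$
Together with (1.4), this shows that $\psi_w(t)$ and $S(w+tz)$ are $O(t^2)$. Consequently
$$S(w+tz)=Sw+tS_1(w)+t^2S_2(w),\qquad (S_2(w),z)=0,$$
with polynomial mappings $S_1,S_2$. Set $c(w)=(S_1(w),z)$.

Insert $u=x+t\alpha z$ and $v=y+tz$ in (1.3). Both sides have degree at most two in $t$, and the coefficients of $t^2$ give
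$$(\alpha^2S_2(x)-S_2(y),x-y)+(\alpha-1)(\alpha c(x)-c(y))\ge(\alpha-1)^2|z|^2. \tag{1.5}$$
For $x=y$ we obtain $c\ge|z|^2>0$.

On an arbitrary line $y(s)=y_0+sh$ put $\mu(s)=(S_2(y(s)),h)$ and $\gamma(s)=c(y(s))$. In (1.5) take $x=y(s+\delta)$, $y=y(s)$ and $\alpha=1+\kappa\delta$. Dividing by $\delta^2$ and letting $\delta\to0$, we find
$$\mu'+\kappa(2\mu+\gamma')+\kappa^2\gamma\ge0,\qquad\kappa\in\mathbf R.$$
The discriminant is non-positive, so Lemma 1.1 applies. Thus $S_2=0$ and $c$ is constant.

With $\alpha=1$, the left side of (1.3) is now affine in $t$ and bounded below. Hence $(S_1(x)-S_1(y),x-y)=0$. For $Dx=S_1(x)-S_1(0)$ this yields first $(Dx,x)=0$ and then $(Dx,y)=-(x,Dy)$. So $D$ is linear and skew-symmetric, and $Dz=0$ because $c$ is constant. Returning from $S$ to $T$ proves the theorem. ∎

The next theorem explains the role of (0.6). It is not used in section 2.

**Theorem 1.2.** *Let $M$ be an $n\times n$ matrix, $E\subset\mathbf R^n$ a subspace, and $Z=E\cap(ME)^\perp$. For each symmetric positive semi-definite matrix $G$ with kernel $E$ put*
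$$T_Gu=Mu+(Gu,u)Gu.$$
*Condition (0.6) for $T_G$ is equivalent to $M^{\mathsf T}Z\subset ME$. This inclusion holds if and only if $R(T_G)$ is a linear subspace for every such $G$.*

*Proof.* The cubic term is the gradient of a convex function, so (1.2) holds. The sets associated with $T_G$ in the introduction are the given $E$ and $Z$.

For $z\in Z$, condition (0.6) says that $T_G(u+z^*)-T_Gu=M^{\mathsf T}z$ for all $u$. This makes $T_G(kz^*)$ linear in $k\in\mathbf N$, which forces $z^*\in E$. It is therefore equivalent to $z^*\in E$ and $Mz^*=M^{\mathsf T}z$. If the inclusion holds, $R(T_G)$ is linear by Theorem 2.1.

Suppose instead that $z\in Z$ and $\xi=M^{\mathsf T}z\notin ME$. Then $\xi\perp E$, and there is $v\perp ME$ with $(\xi,v)=1$. Let $\Pi$ be the orthogonal projection onto $(E+\mathbf Rv)^\perp$ and put $G=\xi\xi^{\mathsf T}+\Pi$. Then $\ker G=E$, $Gv=\xi$, and
$$(T_Gu,z)=(\xi,u),\qquad (T_Gu,v)=(Mu,v)+(Gu,u)(\xi,u).$$
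For $u=tv$ these pairs of numbers are $(t,\,t(Mv,v)+t^3)$, and they span $\mathbf R^2$. On the other hand, $(Mu,v)$ vanishes on $E$, so $|(Mu,v)|\le C(Gu,u)^{1/2}$. Thus the second number is bounded below when the first equals $1$. Hence $R(T_G)$ is not linear. ∎

**Example.** Let $T=\nabla F$, where $F(x,y)=x^2y^2+x^{2m}$ and $m\ge2$. The Hessian form is
$$(2y^2+2m(2m-1)x^{2m-2})\xi^2+8xy\xi\eta+2x^2\eta^2.$$
Completing the square in two ways shows that it is at least $-6x^2\eta^2$, and that it is non-negative where $x^{2m-2}\ge y^2$. Therefore
$$(Tu-Tv,u-v)\ge-6(|u|+|v|)^{2/(m-1)}|u-v|^2.$$
The range of $T=(2xy^2+2mx^{2m-1},\,2x^2y)$ contains $0$ and spans $\mathbf R^2$, but it omits $(0,1)$. So no power growth can be allowed for the constant in (0.5).

## 2. The infinite dimensional case

Throughout, $B$ is a real reflexive Banach space, and $E,Z,N$ are as in the introduction. We call $T:B\to B^*$ *pseudomonotone* if $u_n\rightharpoonup u$ and $\limsup\langle Tu_n,u_n-u\rangle\le0$ imply $Tu_n\rightharpoonup Tu$ and $\langle Tu_n,u_n-u\rangle\to0$.

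We use the following theorem of Brézis ([3], see also [6]). *A pseudomonotone mapping $S$ of a reflexive space into its dual is surjective if it is bounded on bounded sets and $\langle Sx,x\rangle/\|x\|\to\infty$ as $\|x\|\to\infty$.*

Our conditions are these.

(2.1) *"Polynomial behaviour".* $T$ is continuous and satisfies (0.3).

(2.2) *"Hypomonotonicity".* $T$ satisfies (0.5).

(2.3) *"Semi-coercivity".* If $\|u_n\|\to\infty$ and $u_n/\|u_n\|\rightharpoonup0$, then $\liminf\|u_n\|^{-2}\langle Tu_n,u_n\rangle>0$.

(2.4) *"Reciprocity".* $T$ satisfies (0.6).

Inequality (0.2) with $p\ge2$ implies (2.3), because $Q$ is compact. In finite dimensions (2.3) is void.

**Theorem 2.1.** *Let $T:B\to B^*$ be pseudomonotone and satisfy (2.1)–(2.3). If (2.4) holds, then $\dim N<\infty$, and $Tu=f$ is solvable exactly when $f-T(0)\in N^\perp$. Condition (2.4) holds in each of the following cases:*

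*(a) $Z=\{0\}$. Then $T$ is surjective.*

*(b) $T$ is the gradient of a functional on $B$. Then $N=\{e\in E:Te=T(0)\}$.*

*(c) $\langle Tu-Tv,u-v\rangle$ is bounded below on $B\times B$.*

*(d) $T$ is affine.*

We need five lemmas. In all of them $T$ is pseudomonotone and satisfies (2.1)–(2.3). The first assertion of Lemma 2.1 is a classical fact about polynomial mappings.

**Lemma 2.1.** *The polynomials in (0.3) have uniformly bounded degree, and $T$ is bounded on bounded sets. Moreover,*
$$\|Tu\|\le\langle Tu,u\rangle+C(1+\|u\|^2). \tag{2.5}$$
*For $u_0\in B$ and $f\in B^*$, the mapping $\tilde Tu=T(u_0+u)-f$ again satisfies (2.1)–(2.3).*

*Proof.* The functions
$$\Delta_d(u,v,w)=\sum_{j=0}^{d+1}(-1)^j\binom{d+1}j\langle T(u+jv),w\rangle$$
are continuous, and their zero sets cover $B^3$. By Baire's theorem some $\Delta_d$ vanishes on a non-empty open set. It is a polynomial on every line, so it vanishes identically. All degrees are therefore at most $d$. Since $T$ is bounded near $0$, Lagrange interpolation on lines through $0$ bounds it on every ball.

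From (2.2) we have
$$\langle Tu,h\rangle\le\langle Tu,u\rangle+\|Th\|\,\|u-h\|+K(1+\|u-h\|^2). \tag{2.6}$$
The supremum over $\|h\|\le1$ gives (2.5).

For $\tilde T$ only (2.3) needs proof. Suppose that $r_n=\|u_n\|\to\infty$, $u_n/r_n\rightharpoonup0$ and $\langle\tilde Tu_n,u_n\rangle\le o(r_n^2)$. Inequality (2.6) for $\tilde T$, with $h=ku_0$, gives $\limsup r_n^{-2}\langle\tilde Tu_n,u_0\rangle\le K/k$ for every $k>0$. Hence $\langle T(u_0+u_n),u_0+u_n\rangle\le o(r_n^2)$, contrary to (2.3). ∎

**Lemma 2.2.** *$E$ is a closed subspace, and $Le=Te-T(0)$ defines a bounded linear operator $L:E\to B^*$. For each $e\in E$ there is an alternating bilinear form $\omega_e$ on $B$ with*
$$\langle T(u+te),w\rangle=\langle Tu+tLe,w\rangle+t\,\omega_e(u,w). \tag{2.7}$$
*Furthermore,*
$$\langle T(u+e),w\rangle=\langle Tu+Le,w\rangle\qquad\text{for }u\in B,\ e\in E,\ w\in\mathbf Ru+E. \tag{2.8}$$

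*Proof.* Equip any finite dimensional subspace containing $e$ with a scalar product. The mapping induced there by $T$ satisfies (1.2). It also satisfies (1.1), by Lemma 2.1 and interpolation in each coordinate. Theorem 1.1 now shows that $\omega_e(u,w)=\langle T(u+e)-Tu-Le,w\rangle$ is bilinear and alternating, that $\omega_e(\cdot,e)=0$, and that (2.7) holds.

For $e,e'\in E$ it follows that
$$\langle T(te+te'),w\rangle=\langle T(0)+tLe+tLe',w\rangle+t^2\omega_e(e',w).$$
The last term vanishes for $w=e+e'$, so $e+e'\in E$. Then $T(te+te')=T(0)+tL(e+e')$ by (2.7). Comparing coefficients, we see that $L$ is additive and $\omega_e(e',\cdot)=0$. The latter gives (2.8).

The set $E$ is invariant under scalar multiplication, and $L$ is homogeneous by (2.7). Since $T$ is continuous, $E$ is closed and $L$ is bounded. ∎

**Lemma 2.3.** *If $r_n=\|u_n\|\to\infty$, $z_n=u_n/r_n\rightharpoonup z$ and $\langle Tu_n,u_n\rangle\le Cr_n^2$, then $z\in E$.*

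*Proof.* Put
$$p_n(t)=\langle T(tz_n),z_n\rangle,\qquad q_n(s)=r_n^{-1}p_n(r_ns). \tag{2.9}$$
We have $q_n(0)\to0$ and $q_n(1)\le C$. Applying (2.2) to the pairs $su_n,0$ and $su_n,u_n$ shows that the $q_n$ are uniformly bounded on $[1/3,2/3]$. Their degrees are bounded, and hence so are their coefficients.

The coefficient of $t^k$ in $p_n$ is $r_n^{1-k}$ times that of $s^k$ in $q_n$, and $|p_n(0)|\le\|T(0)\|$. Thus $\limsup_n|p_n(t)|\le Ct$ for $t\ge1$, with $C$ independent of $t$. By (2.5), $\limsup_n\|T(2tz_n)\|\le Ct^2$.

Now (2.2) gives
$$\langle T(tz),2tz_n-tz\rangle\le3t\|T(2tz_n)\|+K(1+9t^2).$$
Letting $n\to\infty$, we find that the polynomial $p(t)=\langle T(tz),z\rangle$ satisfies $p(t)\le Ct^2$ for $t\ge1$. By (2.5) also $tp(t)\ge-C(1+t^2)$ for all real $t$. If $\deg p\ge2$, the second inequality forces an odd degree and a positive leading coefficient, which contradicts the first. So $p$ is affine. ∎

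**Lemma 2.4.** *Define $A:E\to E^*$ by $Ae=(Le)|_E$. Then $\ker A$ and $Z$ have finite dimension, and $R(A)$ is the annihilator of $Z$ in $E^*$.*

*Proof.* Applying (2.3) to $u_n=ne_n$ gives
$$\liminf\langle Ae_n,e_n\rangle>0\qquad\text{if }e_n\in E,\ \|e_n\|=1,\ e_n\rightharpoonup0. \tag{2.10}$$
If $e_n\rightharpoonup e$ and $Ae_n$ converges in norm, then $\langle A(e_n-e),e_n-e\rangle\to0$. By (2.10), $e_n\to e$. Since $E$ is reflexive, it follows that $A$ has finite dimensional kernel and closed range. The same argument applies to the adjoint $A^*:E\to E^*$, whose kernel is $Z$. ∎

**Lemma 2.5.** *If $\langle Tu,z\rangle=0$ for all $u\in B$ and $z\in Z$, then $T$ has a zero.*

*Proof.* Let $B_1$ be a closed complement of $\ker A$ in $B$. Put $E_1=E\cap B_1$ and $X=B_1/E_1$. Then $A:E_1\to R(A)$ is an isomorphism, and $(Tw)|_E\in R(A)$ for every $w$ by Lemma 2.4. By (2.8),
$$T(w+e)|_E=(Tw)|_E+Ae.$$
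Hence each coset $x\in X$ contains exactly one point $\rho(x)$ with $T\rho(x)\perp E$, and
$$\|\rho(x)-w\|\le C\|(Tw)|_E\|,\qquad w\in x. \tag{2.11}$$
Define $S:X\to X^*$ by $\langle Sx,w+E_1\rangle=\langle T\rho(x),w\rangle$. Both $\rho$ and $S$ are bounded on bounded sets. If $Sx=0$, then $T\rho(x)$ annihilates $B_1+E=B$. So it suffices to verify the other two hypotheses of Brézis' theorem.

*$S$ is pseudomonotone.* Let $x_n\rightharpoonup x$ and $\limsup\langle Sx_n,x_n-x\rangle\le0$. Every subsequence has a further one along which $u_n=\rho(x_n)\rightharpoonup u\in x$. Since $\langle Tu_n,u_n-u\rangle=\langle Sx_n,x_n-x\rangle$, these numbers tend to $0$ and $Tu_n\rightharpoonup Tu$. Thus $Tu\perp E$, so $u=\rho(x)$ and $Sx_n\rightharpoonup Sx$.

*$S$ is coercive.* By (2.5), $\langle Tv,v\rangle\ge-C(1+\|v\|^2)$. Insert $v=w-se$, where $e\in E$ and $\|e\|\le1$, and use (2.8). This gives
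$$s\|(Tw)|_E\|\le\langle Tw,w\rangle+C(1+\|w\|^2+s^2),\qquad s>0. \tag{2.12}$$

Suppose that $r_n=\|x_n\|\to\infty$ and $\langle Sx_n,x_n\rangle\le o(r_n^2)$. Choose $w_n\in x_n$ with $\|w_n\|\le2r_n$. Put $u_n=\rho(x_n)$ and $\theta_n=\|(Tw_n)|_E\|$. By (2.8) and (2.11), for large $n$,
$$\langle Tw_n,w_n\rangle=\langle Sx_n,x_n\rangle-\langle L(u_n-w_n),w_n\rangle\le r_n^2+C_1r_n\theta_n.$$
Now (2.12) with $s=(C_1+1)r_n$ yields $\theta_n\le Cr_n$. Consequently
$$r_n\le\|u_n\|\le Cr_n,\qquad\langle Tu_n,u_n\rangle=\langle Sx_n,x_n\rangle\le o(r_n^2).$$

Along a subsequence $u_n/\|u_n\|\rightharpoonup z$, and $z\in E_1$ by Lemma 2.3. The point $y_n=u_n-\|u_n\|z$ therefore lies in the coset $x_n$. It follows that $r_n\le\|y_n\|\le Cr_n$ and $y_n/\|y_n\|\rightharpoonup0$. By (2.8),
$$\langle Ty_n,y_n\rangle=\langle Sx_n,x_n\rangle-\|u_n\|\langle Lz,y_n\rangle\le o(r_n^2).$$
This contradicts (2.3). Hence $\liminf\|x\|^{-2}\langle Sx,x\rangle>0$ as $\|x\|\to\infty$. ∎

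*Proof of Theorem 2.1.* The definitions give $R(T)\subset T(0)+N^\perp$ and $N\subset Z$. By Lemma 2.4, $\dim N<\infty$.

Assume (2.4), and put $\Lambda z=Tz^*-T(0)$ for $z\in Z$. Using (0.6) first with $u=0$ and then with arbitrary $u$, we obtain
$$\langle Tw-T(0),z\rangle=\langle\Lambda z,w\rangle,\qquad T(u+z^*)=Tu+\Lambda z\qquad(u,w\in B). \tag{2.13}$$
The first identity shows that $\Lambda:Z\to B^*$ is linear with kernel $N$.

Let $f-T(0)\in N^\perp$. The functional $z\mapsto\langle f-T(0),z\rangle$ factors through the finite dimensional space $\Lambda Z$. So there is $u_0\in B$ with $\langle\Lambda z,u_0\rangle=\langle f-T(0),z\rangle$ for all $z\in Z$. Set
$$W=\{w\in B:\langle\Lambda z,w\rangle=0\text{ for all }z\in Z\},\qquad T_1w=(T(u_0+w)-f)|_W.$$
We have $E\subset W$, since $\langle\Lambda z,e\rangle=\langle Le,z\rangle=0$.

The mapping $T_1:W\to W^*$ is pseudomonotone, and it satisfies (2.1)–(2.3) by Lemma 2.1. Applying (2.8) both to $T$ and to $T(u_0+\cdot)$ shows that these two mappings have the same $E$ and $A$. Hence $T_1$ has the same $E$, $A$ and $Z$ as $T$. By (2.13),
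$$\langle T_1w,z\rangle=\langle T(0)-f,z\rangle+\langle\Lambda z,u_0+w\rangle=0,\qquad w\in W,\ z\in Z.$$
Lemma 2.5 provides a zero $w$ of $T_1$. Since $W^\perp=\Lambda Z$, we have $T(u_0+w)-f=-\Lambda z$ for some $z\in Z$. By (2.13), $T(u_0+w+z^*)=f$.

It remains to check the four cases. In (a) and (d) take $z^*=0$. In (a) we also have $N\subset Z=\{0\}$.

In case (b) the Jacobian of $T$ on each finite dimensional subspace is symmetric. So the alternating form $\omega_e$ is symmetric and therefore zero. By the same symmetry,
$$\frac d{ds}\langle T(u+sw),e\rangle=\frac d{dt}\Big|_{t=0}\langle T(u+sw+te),w\rangle=\langle Le,w\rangle.$$
Thus $\langle T(u+w)-Tu,e\rangle=\langle Le,w\rangle=\langle T(u+e)-Tu,w\rangle$ for all $e\in E$. We may take $z^*=z$, and $N=\ker L$.

In case (c) let $z\in Z$ and $g=T(u+z)-Tu$. By Lemma 2.2, $T(u+tz)=Tu+tg$ and $\langle g,z\rangle=\langle Lz,z\rangle=0$. Hence $\langle T(u+tz)-T(u+w),tz-w\rangle$ is affine in $t$. It is bounded below, so its slope $-\langle T(u+w)-Tu,z\rangle-\langle g,w\rangle$ vanishes. This is (0.6) with $z^*=-z$. ∎

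When monotonicity fails only by a compact term, the hypotheses simplify, and for gradients there is a converse.

**Theorem 2.2.** *Let $T$ satisfy (2.1), and let $T+\Gamma$ be monotone for some compact linear $\Gamma:B\to B^*$.*

*(i) $T$ is pseudomonotone and satisfies (2.2). Condition (2.3) follows from (0.2) with any $p>0$.*

*(ii) If $T$ is a gradient, then (0.4) holds if and only if (2.3) holds.*

*Proof.* Condition (2.2) is clear. It gives boundedness on bounded sets and (2.5) as in Lemma 2.1, whose proof uses (2.3) only for its last assertion. The continuous monotone mapping $T+\Gamma$ is pseudomonotone by Minty's argument [3]. Since $\Gamma$ is compact, so is $T$.

Suppose that (2.3) fails. Then there are $u_n$ with $r_n=\|u_n\|\to\infty$, $z_n=u_n/r_n\rightharpoonup0$ and $\langle Tu_n,u_n\rangle\le o(r_n^2)$. As in Lemma 2.3, the polynomials $q_n$ of (2.9) have bounded coefficients. We may assume $q_n\to q$, where $q(0)=0$ and $q(1)\le0$.

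The functions $q_n(s)+s\langle\Gamma z_n,z_n\rangle$ are non-decreasing, and $\Gamma z_n\to0$. So $q$ is non-decreasing, and therefore $q=0$. Since also $p_n(0)=\langle T(0),z_n\rangle\to0$, all coefficients of $p_n$ tend to zero:
$$\langle T(tz_n),z_n\rangle\to0\quad\text{locally uniformly in }t. \tag{2.14}$$
Inequality (0.2) at $u=tz_n$ would now give $0\ge ct^p-K$ for every $t>0$. This proves (i).

In (ii), sufficiency follows from Theorem 2.1. For necessity we use the uniform boundedness principle, in the spirit of [11]. Let $T=F'$ satisfy (0.4) but not (2.3). We may replace $\Gamma$ by its symmetric part. Put $g_0=T(0)$, and let $g_1,\dots,g_k$ span a complement of $N^\perp$ in $B^*$.

By (2.14), $F(tz_n)\to F(0)$ for each $t$. Choose $t_n\to\infty$ so slowly that, with $y_n=t_nz_n$, the numbers $F(y_n)$, $t_n\|\Gamma y_n\|$ and $\langle g_i,y_n\rangle$ remain bounded. The functional $\Phi(u)=F(u)+\frac12\langle\Gamma u,u\rangle$ is convex, so
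$$\langle Tw+\Gamma w,y_n-w\rangle\le\Phi(y_n)-\Phi(w).$$
Hence $\sup_n\langle Tw,y_n\rangle<\infty$ for each $w$. By (0.4), $\sup_n\langle g,y_n\rangle<\infty$ for each $g\in B^*$. This is impossible, since $\|y_n\|\to\infty$. ∎

We turn to the non-polynomial setting of [8]. There $T$ is called *regular* if, for each $f\in B^*$, every non-empty bounded closed convex set $\mathcal K$ contains a point $u$ with $\langle Tu-f,u-v\rangle\le0$ for all $v\in\mathcal K$. Consider the following conditions.

(2.15) For each $v$, $\liminf\|u-v\|^{-1}\langle Tu-Tv,u-v\rangle\ge0$ as $\|u\|\to\infty$.

(2.16) If $\langle T(tv),v\rangle$ stays bounded as $t\to+\infty$, then it is constant in $t\in\mathbf R$.

(2.17) There is no sequence with $\|u_n\|\to\infty$ and $u_n/\|u_n\|\rightharpoonup0$ for which $Tu_n$ converges in norm.

Condition (2.15) is Frehse's asymptotic monotonicity, and (2.16) is his polynomial behaviour restricted to lines through $0$. Condition (2.17) follows from his semi-coercivity [8, (2.5′)]. The next theorem therefore contains the alternative of [8, Theorem 2.2], and shows that the "even polynomial behaviour" assumed there is not needed.

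**Theorem 2.3.** *Let $T$ be regular and satisfy (2.15) and (2.16). Then $R(T)$ is dense in $T(0)+N^\perp$. If (2.17) holds as well, then (0.4) holds.*

*Proof.* We may assume $T(0)=0$.

First, *if $g(w)=\langle Tw,z\rangle$ is bounded above, then $z\in N$.* Let $z\ne0$. By (2.15), $\liminf_{t\to+\infty}g(tz)\ge0$, so $g(tz)=0$ for all $t$ by (2.16). Now (2.15) with $u=tz$ and $v=h$ gives
$$\limsup_{t\to\pm\infty}|t|^{-1}\langle T(tz),h\rangle\le\mp g(h).$$
Adding the inequalities for $h$ and $-h$, for both signs, shows that $g$ is odd. It follows that $g(h)=-\lim_{t\to+\infty}t^{-1}\langle T(tz),h\rangle$. So $g$ is linear and bounded above, and hence zero.

The next step is modelled on range arguments for monotone operators, cf. [4]. Let $f\in N^\perp$, and suppose that for some $c>0$
$$\|u_n\|\to\infty,\qquad\langle Tu_n-f,u_n\rangle\le-c\|u_n\|\,\|Tu_n-f\|. \tag{2.18}$$
Take any subsequence with $u_n/\|u_n\|\rightharpoonup z$ and $\|Tu_n-f\|\to\delta\in[0,\infty]$. Then (2.15) gives $\langle f-Tw,z\rangle\ge c\delta$ for all $w$. By the first step $z\in N$, and so $\delta=0$. Thus (2.18) implies that $Tu_n\to f$ and that all weak subsequential limits of $u_n/\|u_n\|$ lie in $N$.

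Fix $k$ and take $v_n\in N$ with $\|v_n\|\le kn$. Let $u_n$ solve the variational inequality on the ball with centre $v_n$ and radius $n$. Since $Tu_n-f\in N^\perp$, we have $\langle Tu_n-f,u_n\rangle\le-n\|Tu_n-f\|$. So either $Tu_n=f$ or $n\le\|u_n\|\le(k+1)n$. By the preceding step $Tu_n\to f$, which proves density.

Now assume (2.17). If $\dim N=\infty$, choose unit vectors $e_n\in N$ with $e_n\rightharpoonup0$, and take $f=0$ and $v_n=kne_n$. For each $k$ we find $n_k\ge k$ and a point $y_k$ with
$$\|y_k-kn_ke_{n_k}\|\le n_k,\qquad\|Ty_k\|\le1/k.$$
The sequence $y_k$ violates (2.17). So $\dim N<\infty$.

Let $W$ be a closed complement of $N$. There is $c>0$ with $\|g|_W\|\ge c\|g\|$ for $g\in N^\perp$. Given $f\in N^\perp$, solve the variational inequality on $\{u\in W:\|u\|\le n\}$. The solutions satisfy $\langle Tu_n-f,u_n\rangle\le-cn\|Tu_n-f\|$. If $f\notin R(T)$, then $cn\le\|u_n\|\le n$, and (2.18) holds. Since $N\cap W=\{0\}$, we obtain $u_n/\|u_n\|\rightharpoonup0$ and $Tu_n\to f$, contrary to (2.17). ∎

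## 3. Applications

Let $\Omega\subset\mathbf R^n$ be a bounded connected Lipschitz domain. Let $W$ be a closed subspace of the Sobolev space $H^{m,p}(\Omega)^r$, where $m\ge1$ and $2\le p<\infty$. Define $T,J:W\to W^*$ by
$$\langle Tu,v\rangle=\sum_{|\alpha|\le m}\int_\Omega A_\alpha(x,u,\dots,\nabla^mu)\cdot\partial^\alpha v\,dx,\qquad\langle Ju,v\rangle=\int_\Omega u\cdot v\,dx.$$
By Rellich's theorem $J$ is compact. We assume:

(3.1) $A_\alpha(x,\eta)$ is a polynomial in $\eta$ of degree at most $p-1$, with coefficients in $L^\infty$.

(3.2) $\langle Tu,u\rangle\ge c\|u\|_{m,p}^p-K\|u\|_p^p-K$, with $c>0$.

(3.3) $\sum_{|\alpha|=m}(A_\alpha(x,\eta)-A_\alpha(x,\zeta))\cdot(\eta_\alpha-\zeta_\alpha)>0$ if $\eta\ne\zeta$ and $\eta_\alpha=\zeta_\alpha$ for $|\alpha|<m$.

(3.4) $\sum_{|\alpha|\le m}(A_\alpha(x,\eta)-A_\alpha(x,\zeta))\cdot(\eta_\alpha-\zeta_\alpha)\ge-K(1+|\eta-\zeta|^2)$.

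In [8, Theorem 3.1] the right side of (3.4) has to be a constant.

**Theorem 3.1.** *Assume (3.1)–(3.4). For all $\lambda$ outside a closed discrete subset of $\mathbf R$, the equation $Tu-\lambda Ju=f$ is solvable for every $f\in W^*$. If $A_\alpha=\partial G/\partial\eta_\alpha$ for some function $G(x,\eta)$, then $T-\lambda J$ satisfies the alternative (0.4) for every $\lambda\in\mathbf R$.*

For semilinear gradient systems the degree may reach the critical exponent, and the solvability conditions can be written down explicitly.

**Theorem 3.2.** *Let $W$ be a closed subspace of $H^{1,2}(\Omega)^r$. Let $G(x,s)$ be a polynomial in $s\in\mathbf R^r$ with coefficients in $L^\infty$ and degree at most $q$, where $q\ge2$ and $(n-2)q\le2n$. Assume $G_{ss}\ge-K\,\mathrm{Id}$. For $f\in W^*$, the problem*
$$\int_\Omega\big(\nabla u\cdot\nabla w+G_s(x,u)\cdot w\big)\,dx=\langle f,w\rangle\qquad(w\in W)$$
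*has a solution $u\in W$ if and only if $\langle f,v\rangle=\int_\Omega G_s(x,0)\cdot v\,dx$ for every $v\in W$ with the following two properties:*

*(i) $\int_\Omega(\nabla v\cdot\nabla w+G_{ss}(x,0)v\cdot w)\,dx=0$ for all $w\in W$;*

*(ii) for almost every $x$, the polynomial $G(x,tv(x))$ has degree at most two in $t$.*

*Proof of Theorem 3.1.* The hypotheses are inherited by $T-\lambda J$. Conditions (2.1) and (2.2) follow from (3.1) and (3.4). Condition (2.3) follows from (3.2) and Rellich's theorem.

For pseudomonotonicity we recall the argument of Leray–Lions type, cf. [10] and [8, section 3]. Let $u_j\rightharpoonup u$ and $\limsup\langle Tu_j,u_j-u\rangle\le0$. Write $s_j$ for the derivatives of $u_j$ of order less than $m$, and put $\xi_j=\nabla^mu_j$ and $a=(A_\alpha)_{|\alpha|=m}$. Then $s_j\to s$ in $L^p$. The non-negative functions
$$h_j=(a(x,s_j,\xi_j)-a(x,s_j,\xi))\cdot(\xi_j-\xi)$$
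satisfy $\int h_j=\langle Tu_j,u_j-u\rangle+o(1)$. So both sides tend to $0$.

Along a subsequence, $h_j\to0$ and $s_j\to s$ almost everywhere. Suppose that at such a point $|\xi_j-\xi|\ge\varepsilon$ infinitely often, and put $\theta_j=(\xi_j-\xi)/|\xi_j-\xi|$ for these $j$. By (3.3),
$$h_j\ge\varepsilon\,(a(x,s_j,\xi+\varepsilon\theta_j)-a(x,s_j,\xi))\cdot\theta_j,$$
and the right side has a positive lower limit. This is a contradiction, so $\xi_j\to\xi$ almost everywhere. The functions $A_\alpha(x,s_j,\xi_j)$ are bounded in $L^{p/(p-1)}$, and it follows that $Tu_j\rightharpoonup Tu$. The second assertion is now Theorem 2.1(b).

The space $E$ does not depend on $\lambda$. Let $J_E:E\to E^*$ be induced by $J$. The space $Z$ belonging to $T-\lambda J$ is $\ker(A^*-\lambda J_E)$, with $A$ as in Lemma 2.4.

For large $\lambda_0$ the operator $A^*+\lambda_0J_E$ is coercive. Otherwise there would be unit vectors $e_j\in E$ with $\langle Ae_j,e_j\rangle+j\|e_j\|_2^2\le1/j$. These tend weakly to $0$, contradicting (2.10). So $A^*+\lambda_0J_E$ is invertible. By the Riesz–Schauder theory, $Z\ne\{0\}$ only for a closed discrete set of $\lambda$. Theorem 2.1(a) completes the proof. ∎

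*Proof of Theorem 3.2.* By Sobolev's embedding, the left side defines a gradient $T:W\to W^*$ which satisfies (2.1). We have
$$\langle Tu-Tv,u-v\rangle\ge\|\nabla(u-v)\|_2^2-K\|u-v\|_2^2.$$
Hence $T+KJ$ is monotone and (2.3) holds. Theorems 2.2 and 2.1(b) give (0.4) with $N=\ker L$. For $v\in E$ we have $Lv=\frac d{dt}T(tv)|_{t=0}$, so $Lv=0$ means (i).

It remains to identify $E$. Write $G(x,tv(x))=\sum_kg_k(x)t^k$. Then $v\in E$ exactly when $\int g_k=0$ for all $k\ge3$. So (ii) implies $v\in E$. If (ii) fails, let $k\ge3$ be the largest index for which $g_k$ is not zero almost everywhere. The lower bound on $G_{ss}$ forces $g_k\ge0$ almost everywhere. Hence $\int g_k>0$ and $v\notin E$. ∎

**Example.** Let $n\le4$, and let $a\in L^\infty(\Omega)$ be non-negative and not zero almost everywhere. Then
$$-\Delta u-\lambda u+a(x)u^3=f,\qquad u\in H_0^{1,2}(\Omega),$$
*is solvable for every $\lambda\in\mathbf R$ and every $f\in H^{-1,2}(\Omega)$.* Indeed, a function $v$ with properties (i) and (ii) solves $-\Delta v=\lambda v$ and vanishes almost everywhere on $\{a>0\}$. It is real analytic, so it is zero.

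If $a$ vanishes on a ball in $\Omega$ and $\lambda$ exceeds the first Dirichlet eigenvalue of that ball, the eigenfunction $\varphi$, extended by zero, gives $\langle T(t\varphi),t\varphi\rangle=-ct^2$ with $c>0$. In that case the energy is unbounded below, and $T$ is not asymptotically monotone.
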